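# Branch and Bound in Lipschitz Optimisation: Covers Can Be Exponentially Smaller than Convex Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wood and Baritompa restated the branch and bound framework of Horst and Tuy with covers in place of partitions, as a convenience. We show that the change alters the power of the framework, when the sets are convex and the lower bounds come from averaging Lipschitz cones. Firstly, take the simplex cones of multidimensional bisection, or any $p$-norm with $p\ne2$. For $n$ large and $m$ at least a fixed power of $n$, there are problems on polytopes in $R^n$ which are settled by a cover of $m$ sets, while every convex partition needs $m^{\Omega(n)}$. For the Euclidean norm there is no gap. If up to $r$ sets may overlap, where $r$ is at most a small multiple of $n$, then $m^{\Omega(n/r)}$ sets are still needed. Secondly, for the maximum norm on a cube and a fixed accuracy, there are problems solved by $O(n\log n)$ elementary operations on overlapping boxes, for which every convex partition needs $\exp(\Omega(\sqrt{n/\log n}))$ sets. This gap survives small changes in the function and its Lipschitz constant.

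**Key words.** Global optimisation, branch and bound, cover, convex partition, multidimensional bisection, Lipschitz function, lower bound.

**Mathematics Subject Classifications.** 90C26, 90C60, 52A20.

## 1. Introduction

A branch and bound method in the framework of Horst and Tuy [11] partitions the domain, usually into boxes, simplexes or other polytopes. The simplexes of Wood's multidimensional bisection (MB) [15] overlap. To accommodate them, Zhang, Wood and Baritompa [16, §4] rewrote the framework in terms of covers. They observed that any finite cover yields a partition, and offered covers as the more convenient language. The partition obtained from a cover, however, need not consist of convex sets, and convex sets are what algorithms ordinarily store and bound.

This paper asks "Can overlap save work?" In §2 we set up the comparison, allowing arbitrary convex sets, branching rules and evaluation points. The bound on each set may be the maximum of $t$ weighted means of Lipschitz cones; $t=1$ already includes the relaxation which replaces every cone by its convex envelope. For the spherical cones of Mladineo [13], a classical construction turns a cover by balls into a convex partition at no cost. In §3 we prove a property of convex sets which leads to the opposite conclusion for other cones.

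In §4 we ask "How large is the gap?" For the cones of MB, and for every $p$-norm except the Euclidean, a cover of $m$ sets may have no convex replacement with overlap $r$ and fewer than $m^{n/(3600r)}$ sets. Here $m\ge n^{48}$ and $rt\le n/700$, and the domain and accuracy are part of the construction. For partitions, with simplex cones or the maximum norm, this is best possible up to the constant in the exponent. In §5 we ask "Can a simple algorithm exploit it?" For the maximum norm on a cube, we show that bisection with merging can finish in $O(n\log n)$ steps at accuracy $1/48$, when every convex partition (with $t$ bounded, say) needs $\exp(\Omega(\sqrt{n/\log n}))$ sets.

The instance-wise theory of Lipschitz optimisation [2, 17] shows that, when the Lipschitz constant is overestimated, a partition method is optimal in evaluations up to a factor exponential in $n$. Such a factor conceals the gap of §5. In integer programming there are lower bounds for trees with general branching [7, 9], but such trees simulate resolution [3], the discrete analogue of bisection with merging.

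The closest result we know is that of Filmus, Hirsch, Riazanov, Smal and Vinyals [8]. They show that partitions of the Boolean cube into *subcubes*, and subcube covers with bounded overlap, can be exponentially weaker than resolution. No argument about vertices can extend this to convex sets. Indeed, given an unsatisfiable formula, assign each point of the cube to the clause with the least sum of literals: this gives one convex set per clause, and treats every vertex correctly. Our argument uses volume instead. Its symmetry step is adapted from the critical block sensitivity method [10, 12], and the example of §5 is a pebbling formula in the sense of [4].

## 2. A Review of Covers and Partitions

Let $K$ be a polytope in $R^n$ with non-empty interior. Let $\gamma$ be a *gauge*, that is, a positively homogeneous, subadditive function which is positive away from the origin. We seek $\min f(K)$ to within $\epsilon$, for $f$ in the class $L(\gamma)$ of functions satisfying

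$$f(a)-f(x)\le\gamma(x-a)\quad\text{for all }a,x\in R^n .$$

An evaluation at $a$ shows that $f$ lies on or above the *cone*

$$g_a(x)=f(a)-\gamma(x-a).$$

We consider the $p$-norms, $1\le p\le\infty$, and the *simplex gauge* $\gamma(x)=n\max_k u_k\cdot x$. Here $u_1,\dots,u_{n+1}$ are the unit vectors to the vertices of a regular simplex centred at the origin. The cones of the simplex gauge are the removal cones of MB, with Lipschitz constant one.

### 2.1. AN INFORMAL REVIEW

When a branch and bound method stops, it leaves a family of sets which covers $K$, each with a proof that $f$ is not too low there. We count these sets.

To see why overlap might help, picture thin slabs $\{|x_i|\le\eta\}$ running through a cube, each needing its own proof. In a cover the slabs simply cross. In a partition they must be cut up. A large convex piece of slab $i$ has points on both sides of most other slabs $j$, so it passes through them. The large pieces of slab $j$ likewise pass through slab $i$. Since the two cannot share the crossing, the pieces must be small, and so numerous.

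Our task is to measure this effect, and to build it into a problem whose whole domain has a small cover. Euclidean balls never cross in this way, since two spheres meet within a hyperplane.

### 2.2. A FORMAL REVIEW

DEFINITION 2.1. (Certificates).

1. A *mean* is a convex combination of finitely many cones, taken at any points of $R^n$.
2. A closed convex set $C\subseteq K$ is *fathomed with order $t$* if there are means $G_1,\dots,G_t$ such that
$$\max_i G_i(x)\ge\min f(K)-\epsilon\quad\text{for all }x\in C .$$
It is *simply fathomed* if a single cone suffices.
3. An *$\epsilon$-certificate of order $t$* is a finite cover of $K$ by sets fathomed with order $t$. It is *simple* if they are all simply fathomed. Its *size* is the number of sets.
4. A certificate has *overlap $r$* if no point is interior to more than $r$ of its sets. It is a *partition* if it has overlap one.

Order one includes the usual bounds from the centre or the vertices of $C$. It also includes convex relaxation of any number of cones. For if convex minorants of the cones have maximum at least $\beta$ throughout $C$, then by the minimax theorem some convex combination of them is at least $\beta$ throughout $C$.

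Suppose that a run in the framework of [16] uses convex sets and bounds of order $t$, and stops at accuracy $\epsilon$. The deleted and the remaining sets, intersected with $K$, then form an $\epsilon$-certificate. If every branching is a partition, as in [11], so is the certificate. A cutting plane or range reduction justified by such a bound counts as a branching in which the piece cut off is deleted. Thus a lower bound on size applies to all these methods, whatever their selection and branching rules.

PROPOSITION 2.1. *Suppose that there is a simple $\epsilon$-certificate of size $m$. Then there is one which is a partition, of size at most*

(i) *$m$, for the Euclidean norm,*

(ii) *$(2m+1)^{n+1}$, for the simplex gauge or the maximum norm.*

*Proof.* The domain is covered by at most $m$ sets $\{g_{a_j}\ge\min f(K)-\epsilon\}$, with distinct $a_j$.

In case (i) these are balls, of radii $R_j$ say, and we use the power diagram [1]. Let $C_j$ consist of the points of $K$ at which the index $j$ minimises $\|x-a_j\|_2^2-R_j^2$. The differences of these functions are affine and non-constant, so the $C_j$ are polytopes with disjoint interiors. The minimum is never positive on $K$, so $C_j$ lies in the $j$th ball.

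In case (ii) the sets are bounded by hyperplanes in at most $n+1$ directions, with at most $2m$ in each direction. Cut $K$ along all of them. ∎

## 3. Convexity

Our main tool says that a convex set which is not too small keeps most of its measure when a few randomly chosen coordinates are forced to special values. Write $y_+=\max\{y,0\}$.

LEMMA 3.1. *Let $X$ be uniform on a cube in $R^N$, let $P$ be a convex subset of the cube, and let $\mu=\Pr[X\in P]>0$.*

(i) *Let the cube be $[-1,1]^N$. Let $\mu_B$ be the probability that $X$ lies in $P$ after its coordinates in $B$ are set to zero. If $B$ is a random set containing each index with probability at most $\theta$, then*
$$E(\mu-\mu_B)_+\le\mu\sqrt{2\theta\ln(1/\mu)} .$$

(ii) *Let the cube be $[0,q)^N$, with $q\ge2$ an integer. Let $\mu_j$ be the probability that $X$ lies in $P$ after its $j$th coordinate is rounded down to an integer. Then*
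$$\frac1N\sum_{j=1}^N(\mu-\mu_j)_+\le\mu\left(\frac e{\sqrt q}+\frac{2\ln(1/\mu)}{N\ln q}\right).$$

*Proof.* Let $X'$ be uniform on $P$. Let $D_B$ be the relative entropy of its coordinates in $B$, with respect to the uniform distribution. Scale the cube, for the moment, to have side one, and put $d_j=-H(X'_j\mid X'_1,\dots,X'_{j-1})$, where $H$ is differential entropy. The chain rule, and the fact that conditioning does not increase entropy [6], give Shearer's inequalities

$$d_j\ge0,\qquad\sum_jd_j=\ln(1/\mu),\qquad D_B\le\sum_{j\in B}d_j .\tag{1}$$

(i) For $y\in[-1,1]^B$, let $h(y)$ be $1/\mu$ times the probability that $X$ lies in $P$ after its coordinates in $B$ are set to $y$. This is the density of $X'_B$ with respect to the uniform distribution, and $h(0)=\mu_B/\mu$. By Prékopa's theorem [14], the volume of parallel sections of a convex set is a log-concave function of their position. Hence $h(0)\ge\min\{h(y),h(-y)\}$, and so

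$$(1-h(0))_+\le(1-h(y))_++(1-h(-y))_+ .$$

Average over uniform $y$. The right side becomes $E|1-h|$, which is at most $\sqrt{2D_B}$ by Pinsker's inequality [6]. Now average over $B$, using (1) and the concavity of the square root.

(ii) Let $h$ now be the Lebesgue density of $X'_j$, again defined by sections, and zero outside $[0,q)$. It is log-concave, its entropy is $H=\ln q-D_{\{j\}}$, and $\mu_j/\mu=\sum_{i\in Z}h(i)$. Each set $\{h>s\}$ is an interval, so the number of integers in it is at least its length minus one. Integrating over $0<s<\sup h$ gives

$$\mu_j/\mu\ge1-\sup h .$$

We use the known estimate $\sup h\le e^{1-H}$ [5], whose proof is short. For $0<\lambda<1$, integrate $h(\lambda y+(1-\lambda)y_0)\ge h(y)^\lambda h(y_0)^{1-\lambda}$ over $y$ and apply Jensen's inequality:

$$1/\lambda\ge h(y_0)^{1-\lambda}\int h^\lambda\ge\big(h(y_0)e^H\big)^{1-\lambda}.$$

Taking the $(1-\lambda)$th root and letting $\lambda\uparrow1$ gives the estimate.

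Thus $(1-\mu_j/\mu)_+\le\min\{1,\,e^{1+D_{\{j\}}}/q\}$. This is at most $e/\sqrt q$ if $D_{\{j\}}\le\frac12\ln q$, and at most $2D_{\{j\}}/\ln q$ otherwise. Average over $j$ and use (1). ∎

Our examples are *envelopes*

$$f=\max_j\phi_j,\qquad\phi_j(x)=y_j-\gamma(x-a_j),$$

of finitely many *generators* $\phi_j$. By subadditivity, $f\in L(\gamma)$, and the cone at any point $a$ lies on or below a generator which attains $f(a)$. The cone at $a_j$ lies on or above $\phi_j$. Hence the sets $\{x\in K:\phi_j(x)\ge\min f(K)\}$ form a simple certificate, for every $\epsilon\ge0$.

Some generators will carry labels. A point $x$ *singles out* the label $z$, with margin $\rho>0$, if $\phi_j(x)\le\rho$ for the generators labelled $z$, and $\phi_j(x)\le-\rho$ for all the others.

LEMMA 3.2. *Let $f$ be an envelope with $\min f(K)\ge0$, let $\epsilon<\rho/3$, and let $X$ be a random point of a compact subset of the interior of $K$. Suppose that there is an $\epsilon$-certificate of size $S$, order $t$ and overlap $r$. Then there are open convex sets $P_1,\dots,P_S$ and sets of labels $\Lambda_1,\dots,\Lambda_S$ such that*

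(i) *no point lies in more than $r$ of the $P_j$,*

(ii) *$X$ lies in some $P_j$ with probability one,*

(iii) *$|\Lambda_j|\le2t$, and $\Lambda_j$ contains every label singled out, with margin $\rho$, by a point of $P_j$.*

*Proof.* Let the certificate be $C_1,\dots,C_S$. The boundaries of these sets have Lebesgue measure zero. By Fubini's theorem, for almost every vector $\xi$ the point $X+\xi$ avoids them with probability one. Choose such a $\xi$ so small that $X+\xi\in K$ always, and $\epsilon+\gamma(-\xi)<\rho/3$. The sets $P_j=(\operatorname{int}C_j)-\xi$ satisfy (i) and (ii).

Each of the $t$ means fathoming $C_j$ lies on or below a convex combination of generators. Let $\Lambda_j$ consist of the labels having total weight greater than $1/3$ in at least one of these $t$ combinations. Then $|\Lambda_j|\le2t$.

Suppose that $x\in P_j$ singles out $z$. One of the combinations is at least $-\epsilon$ at $x+\xi$, and so exceeds $-\rho/3$ at $x$. If $z$ has weight $\lambda$ in it, then $\lambda\rho-(1-\lambda)\rho>-\rho/3$. Thus $\lambda>1/3$. ∎

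## 4. Size

THEOREM 4.1. *Let $\gamma$ be the simplex gauge, or a $p$-norm with $1\le p\le\infty$ and $p\ne2$. Let $n\ge700$ and $m\ge n^{48}$. There are a polytope $K\subset R^n$, a function $f\in L(\gamma)$ and an $\epsilon>0$ such that*

(i) *there is a simple $\epsilon$-certificate of size at most $m$,*

(ii) *every $\epsilon$-certificate of order $t$ and overlap $r$, with $rt\le n/700$, has size at least $m^{n/(3600r)}$.*

The gauge enters only through the next lemma, which says that a non-Euclidean cone can test four coordinates and ignore the rest. It is proved in the Appendix. A *pattern* is a pair $(J,c)$, where $J\subset\{1,\dots,d\}$ has four elements and $c\in\{0,\dots,L\}^J$.

LEMMA 4.1. *Let $\gamma$ be as in Theorem 4.1, let $5\le d\le n/4$, and let $Q=[0,L]^d$ with $L$ a positive integer. There are an injective linear map $\iota:R^d\to R^n$, numbers $\rho,\delta>0$, and a generator $\phi_{J,c}$ for each pattern, with the following property. For $x\in Q$ and $\|\xi\|_\infty\le\delta$, the value $\phi_{J,c}(\iota x+\xi)$ is*

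(a) *always at most $\rho$,*

(b) *at least $0$ if $\|x_J-c\|_\infty\le1/2$,*

(c) *at most $-\rho$ if $\|x_J-c\|_\infty\ge6$.*

*Proof of Theorem 4.1.* Put

$$k=\lfloor n/8\rfloor-1,\quad d=2(k+1),\quad q=\lfloor m^{1/8}\rfloor,\quad T=240k^2(k+1),\quad L=T(k^2+k)q .$$

Then $k\ge n/10$, $q\ge n^6$, $q\ge m^{1/9}$ and $L+1\le n^5q$. Apply Lemma 4.1, and take $K=\iota(Q)+[-\delta,\delta]^n$ and $\epsilon=\rho/4$. We identify $x\in Q$ with $\iota x$.

*Step 1: The function.* Read a point of $Q$ as the positions of $k+1$ "pigeons" in the square $[0,L]^2$. Let $\langle s\rangle$ be the distance from $s$ to the nearest multiple of $T$. Give an integer point $(s,y)$ the colour $0$ if $\langle s\rangle\le6$. Otherwise give it the least colour $\chi\in\{1,\dots,k\}$ which minimises $\langle y-\chi s\rangle$.

An ordered pair $(v,w)$ of distinct pigeons, with integer positions $c_v,c_w$, determines a pattern. We include its generator, with label $v$, if $c_v$ has colour $0$ or if $c_v$ and $c_w$ have the same colour. Let $f$ be the envelope. There are at most $k(k+1)(L+1)^4\le n^{22}q^4\le m$ generators, which proves (i).

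Round any $x\in Q$ to a nearest integer point. Either some pigeon then has colour $0$, or two share a colour. By (b), $\min f(K)\ge0$.

Call a position *surely* of colour $\chi$ if all integer points within distance $6$ of it, in the maximum norm, have that colour. The points of $TZ^2$ are surely of colour $0$. Next consider

$$(s,y)=T(\tau,\ a+\chi\tau),\qquad a\in Z,\quad1\le\chi\le k .\tag{2}$$

This position is surely of colour $\chi$ if

$$\langle ls\rangle>12(k+1)\quad\text{for }l=1,\dots,k .\tag{3}$$

For if $(s',y')$ is within distance $6$, then $\langle s'\rangle>6$ and $\langle y'-\chi s'\rangle\le6(k+1)$, whereas for any other $\chi'\in\{1,\dots,k\}$,

$$\langle y'-\chi's'\rangle\ge\langle(\chi-\chi')s\rangle-6(k+1)>6(k+1).$$

When $\tau$ is uniform on $[0,q)$, condition (3) fails with probability at most $24k(k+1)/T=1/(10k)$.

*Step 2: Random configurations.* Let $\Gamma=\{0,\dots,q-1\}\times\{0,\dots,(k^2+k)q-1\}$. For $1\le i\le2r$, form a random point $X_i$ of $Q$ as follows.

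1. Choose uniformly a set $U$ of $i$ pigeons, and a member $z$ of $U$.
2. Place the pigeons of $U$ independently and uniformly on $T\Gamma$.
3. Give the other $N=k+1-i$ pigeons distinct colours $\chi_v\in\{1,\dots,k\}$, uniformly at random. Place each according to (2), with independent $a_v$ uniform on $\{0,\dots,k^2q-1\}$ and $\tau_v$ uniform on $[0,q)$.

With probability at least $9/10$, every pigeon in $X_1$ is surely of its own colour, that of $z$ being $0$. These colours are distinct, so any included pattern within distance less than $6$ of $X_1$ has label $z$. By (a) and (c), $X_1$ then singles out $z$.

Take a certificate of size $S$ as in (ii), and apply Lemma 3.2 to $X_1$. Define

$$\sigma_i=\sum_{j=1}^S\Pr\big[X_i\in P_j\text{ and }\Lambda_j\cap U=\{z\}\big].$$

We have just seen that $\sigma_1\ge9/10$. Given $U$ and $X_i$, the pigeon $z$ is uniform in $U$, and $X_i$ lies in at most $r$ sets. Hence $\sigma_i\le r/i$, and in particular $\sigma_{2r}\le1/2$. We show that $\sigma_i$ cannot fall this quickly unless $S$ is large.

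*Step 3: From $i$ to $i+1$.* Choose $v$ uniformly outside $U$, and form $Y$ from $X_i$ by rounding $\tau_v$ down. Put

$$\sigma'=\sum_j\Pr\big[Y\in P_j\text{ and }\Lambda_j\cap(U\cup\{v\})=\{z\}\big].$$

Given all choices other than $a_v$ and $\tau_v$, the new position of $v$ is uniform on $k^2q^2$ of the $(k^2+k)q^2$ points of $T\Gamma$. Were it uniform on all of $T\Gamma$, the triple $(U\cup\{v\},z,Y)$ would have exactly the distribution used for $X_{i+1}$. Therefore

$$\sigma_{i+1}\ge\frac k{k+1}\,\sigma' .\tag{4}$$

Now fix all choices except $v$ and the $N$ parameters $\tau_w$. Then $X_i$ is an affine function of these parameters, so the event $X_i\in P_j$ is a convex subset of $[0,q)^N$. Let $\mu$ be its probability. If $\Lambda_j\cap U=\{z\}$, then Lemma 3.1(ii) and $|\Lambda_j|\le2t$ show that the conditional contribution of $j$ to $\sigma'$ is at least

$$\mu\left(1-\frac{2t}N-\frac e{\sqrt q}\right)-\frac{2\mu\ln(1/\mu)}{N\ln q},$$

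read as zero when $\mu=0$. Use the inequality $\mu\ln(1/\mu)\le\mu\ln S+1/(eS)$, sum over these $j$, and average over the fixed choices. Since $N\ge k/2$ and $e/\sqrt q\le1/k$, we obtain

$$\sigma'\ge\sigma_i\left(1-\frac{4t+1}k-\frac{4\ln S}{k\ln q}\right)-\frac1k .\tag{5}$$

Together, (4) and (5) give

$$\min\{\sigma_{i+1},1\}\ge\min\{\sigma_i,1\}-\Delta,\qquad\Delta=\frac{4t+3}k+\frac{4\ln S}{k\ln q},$$

the inequality being trivial if $\Delta>1$. Thus $1/2\ge9/10-2r\Delta$, that is, $\Delta\ge1/(5r)$. Since $rt\le k/70$, the first term of $\Delta$ is at most $1/(10r)$. So the second is at least $1/(10r)$, and

$$S\ge q^{k/(40r)}\ge m^{n/(3600r)} .\qquad∎$$

REMARKS. (i) With Proposition 2.1, the theorem determines the worst-case cost of turning a simple certificate into a convex partition. For $n$ and $m$ as above, it is $m^{\Theta(n)}$ for the cones of MB and for the maximum norm. Among the $p$-norms, only the Euclidean admits a bound polynomial in $m$ and $n$.

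(ii) A little overlap is not enough. For this problem, a certificate of order one and size at most $m^C$, where $C\ge1$, has a point interior to at least $n/(3600C)$ of its sets.

(iii) Some restriction on both sets and bounds is necessary. Without convexity any cover yields a partition of the same size, and with order $m$ the set $K$ is itself fathomed.

(iv) The proof also applies outside the Lipschitz setting. The concave quadratics $\phi_{J,c}(x)=1-\|x_J-c\|_2^2$ satisfy (a)–(c), with $\rho=1$, on the cube $[-\frac12,L+\frac12]^d$. So the same gap occurs in minimising a maximum of such quadratics, when a mean is understood as a convex combination of them.

## 5. Performance

In Theorem 4.1 the domain is thin, the accuracy is small, and the small cover is justified by the pigeonhole principle. We now obtain a gap on the cube, at a fixed accuracy, with a cover that an algorithm can build.

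Let $K=[-1,1]^n$ and $\gamma=M\|\cdot\|_\infty$. For $c\in\{-1,0,1\}^n$ define the box

$$K_c=\{x\in K:c_ix_i\ge0\text{ for all }i\}=\{x\in K:\|x-c\|_\infty\le1\}.$$

One evaluation gives the lower bound $f(c)-M$ on $K_c$. Let $\alpha$ denote the least value of $f$ found so far.

ALGORITHM 5.1. (Bisection with merging).

*Initial step:* Evaluate $f(0)$, and let the cover be $\{K\}$.

*Iterative step:* Choose a box $K_c$ of the cover and perform one of the following.

1. *Bisect:* replace it by its two halves along a coordinate with $c_i=0$.
2. *Enlarge:* replace it by a box $K_{c'}\supseteq K_c$. Equal boxes merge.
3. *Banish:* evaluate $f(c)$, and delete the box if $f(c)-M\ge\alpha-\epsilon$.

Stop when the cover is empty.

On stopping, the banished boxes form a simple $\epsilon$-certificate, and $\alpha\le\min f(K)+\epsilon$.

THEOREM 5.1. *Let $b$ be a positive integer, and suppose that*

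$$n\ge16b,\qquad0<\epsilon\le1/48,\qquad(24\epsilon)^b\le1/(16n).$$

*There is an $f_0\in L(\|\cdot\|_\infty)$ such that the following hold whenever $1\le M\le1+\epsilon/3$, $f\in L(M\|\cdot\|_\infty)$ and $|f-f_0|\le\epsilon/3$ on $R^n$.*

(i) *Algorithm 5.1 has a run which stops after $O(bn)$ steps. A procedure with no prior knowledge of $f$ can certify the minimum to within $\epsilon$ in $n^{O(b)}$ evaluations and operations.*

(ii) *Every $\epsilon$-certificate of order $t$ and overlap $r$, with $rt\le\frac1{240}\sqrt{n/b}$, has size at least*

$$\frac1{32}\exp\left(\frac{\sqrt{n/b}}{200\,r}\right).$$

Two choices are of particular interest. With $\epsilon=1/48$ and $b=\lceil\log_2n\rceil+4$, a run of $O(n\log n)$ steps stands against partitions of size $\exp(\Omega(\sqrt{n/\log n}))$. With $\epsilon=1/(384n)$ and $b=1$, a polynomial-time procedure stands against partitions of size $\exp(\Omega(\sqrt n))$.

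*Proof. Step 1: The function.* Let $W=2^w$ be the largest power of two with $4bW^2\le n$. Then $W\ge2$ and $W\ge\frac14\sqrt{n/b}$. Form a graph with nodes $(l,i)$, where $0\le l\le D=W+w-1$ and $i$ is an integer modulo $W$. For $l<D$, the children of $(l,i)$ are $(l+1,2i)$ and $(l+1,2i+1)$. The root is $(0,0)$, and the nodes of layer $D$ are the leaves.

There are at most $2W^2$ nodes, so we can give each node $v$ its own $2b$ coordinates. Let $I_v$ be the box in which all of these are non-negative. We use three kinds of box:

(A) those defined by one coordinate of the root being non-positive;

(B) for each node $v$ other than a leaf, the parts of $I_v$ defined by one coordinate of each child being non-positive;

(C) the boxes $I_z$, for leaves $z$.

Each such box $K_c$ provides a generator $\phi_c(x)=1-\|x-c\|_\infty$. The generator of $I_z$ has label $z$, and those of kinds (A) and (B) have no label. Let $f_0$ be the envelope. Note that $f_0(0)=0$, and that

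$$\phi_c(x)\le c_ix_i\quad\text{whenever }c_i\ne0 .\tag{6}$$

*Step 2: The run.* A box of any of the three kinds can be banished, since

$$f(c)-M\ge(1-\epsilon/3)-(1+\epsilon/3)\ge f(0)-\epsilon\ge\alpha-\epsilon .$$

To *test* a node $v$ on a box, bisect along the first coordinate of $v$, then bisect the positive half along the second, and so on. The last positive half lies in $I_v$, and we enlarge it to $I_v$. There are $2b$ boxes left over, each non-positive in a coordinate of $v$.

Test the root on $K$. Enlarge the left-over boxes to boxes of kind (A), and banish them. Now treat the boxes $I_v$ of the cover layer by layer. If $v$ is a leaf, banish $I_v$. Otherwise test the first child on $I_v$, and the second child on each left-over box. Enlarge the $4b^2$ boxes then left over to boxes of kind (B), and banish them.

Because equal boxes merge, each node is treated at most once. The run stops after $O(b^2W^2)=O(bn)$ steps. In particular the boxes of the three kinds cover $K$, so $\min f_0(K)=0$.

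Every box $K_c$ in this run has at most $6b$ non-zero entries in $c$. Without knowledge of $f$, evaluate it at all such $c$, of which there are at most $(2n+1)^{6b}$. Among these boxes, repeatedly mark any which can be banished, or lies in a marked box, or has two marked halves. For any function in $L(\gamma)$, we have $f\ge\alpha-\epsilon$ on every marked box. Reading our run backwards shows that, for the present $f$, the cube becomes marked. This proves (i).

*Step 3: Random paths.* A string of $D$ bits determines a path from the root to a leaf. The node in layer $l$ records the last $w$ of the first $l$ bits, padded with zeros. Choose $\tau$ uniformly from $\{1,\dots,W\}$. Take $2r$ uniformly random strings which share their first $\tau-1$ bits and are otherwise independent. Call the paths $\pi_1,\dots,\pi_{2r}$ and their leaves $z_1,\dots,z_{2r}$.

The paths are exchangeable, and $\tau$ is independent of $\pi_1$. The last $w$ bits are never shared, so given $\pi_1$ each of $z_2,\dots,z_{2r}$ is uniform on the $W$ leaves. Also, given $\pi_1$, a node of layer $l$ which is off $\pi_1$ lies on $\pi_2$ with probability at most

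$$\frac1W\sum_{\tau=1}^{\min\{l,W\}}2^{-\min\{w,\,l-\tau+1\}}\le\frac{1+W2^{-w}}W=\frac2W .\tag{7}$$

Put $\rho=6\epsilon$. Give each node $v$ an independent vector $y_v$, uniform on $[-1,1]^b$, and let its $2b$ coordinates be the numbers $\rho\pm y_{v,i}/2$. Set any unused coordinates to zero. Let $X$ be the point obtained when $y_v$ is replaced by zero along $\pi_1$. Let $Y$ be the point obtained when this is done along all $2r$ paths. Both lie in $[-5/8,5/8]^n$.

In $X$, the nodes of $\pi_1$ have all coordinates equal to $\rho$. Any other node has a coordinate at most $-\rho$, unless $\|y_v\|_\infty<4\rho$. The probability that there is such an exception is at most $2W^2(24\epsilon)^b\le1/32$. If there is none, then (6) shows that $X$ singles out $z_1$ with margin $\rho$. Indeed:

- a box of kind (A) asks for a coordinate of the root to be non-positive;
- a box of kind (B) at a node of $\pi_1$ asks this of the next node of $\pi_1$;
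- a box of kind (B) or (C) at a node off $\pi_1$ asks for all coordinates of that node to be non-negative.

In each case the generator is at most $-\rho$. The remaining generator has label $z_1$, and is at most $\rho$.

*Step 4: The count.* Each cone of $f$ is at most $\epsilon/3$ above the corresponding cone of $f_0$, taken with $M=1$. Also $\min f(K)\ge-\epsilon/3$. So an $\epsilon$-certificate for $f$ is a $(5\epsilon/3)$-certificate for $f_0$, and $5\epsilon/3<\rho/3$. Let its size be $S$, apply Lemma 3.2 to $f_0$ and $X$, and put

$$\sigma=\sum_{j=1}^S\Pr\big[Y\in P_j,\ z_1\in\Lambda_j,\ z_2,\dots,z_{2r}\notin\Lambda_j\big].$$

By exchangeability, $\sigma$ is unchanged if another path takes the role of $\pi_1$. For each $j$ the resulting $2r$ events are disjoint, and $Y$ lies in at most $r$ sets. Hence $\sigma\le1/2$.

Now fix $\pi_1$, and let $\mu(j)$ be the conditional probability that $X\in P_j$. The indices with $z_1\in\Lambda_j$ have $\sum\mu(j)\ge31/32$. Discarding those with $\mu(j)<1/(32S)$ leaves a sum of at least $15/16$.

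For each index which remains, the event $X\in P_j$ is convex in the vectors $y_v$ with $v$ off $\pi_1$. We pass from $X$ to $Y$ by setting to zero a random set of their coordinates. By (7), Lemma 3.1(i) applies with $\theta=4r/W$. The probability that one of $z_2,\dots,z_{2r}$ lies in $\Lambda_j$ is at most $4rt/W$. So the conditional contribution of $j$ to $\sigma$ is at least $\kappa\mu(j)$, where

$$\kappa=1-\frac{4rt}W-\sqrt{\frac{8r\ln(32S)}W}.$$

Since $\sigma\le1/2$, we must have $\kappa\le8/15$. Our hypothesis gives $4rt/W\le1/15$, so the square root is at least $2/5$. Thus $\ln(32S)\ge W/(50r)$, which proves (ii). ∎

REMARKS. (i) The gap does not depend on an exact Lipschitz constant, or on non-differentiability. We may smooth $f_0$ by convolution and take $M=1+\epsilon/3$.

(ii) Our lower bounds count sets, and so concern overheads. They bound evaluations for those methods which make a new evaluation for each set. They concern partitions of the original domain, and not of a domain with added variables. No attempt has been made to optimise the constants.

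(iii) The theorems separate the two frameworks. They do not show that the deepest point algorithm of [16] finds the small covers. We leave open whether MB with complete reduction can itself be imitated by convex partitions at polynomial cost.

## Appendix: Cone Details

*Proof of Lemma 4.1.* We find numbers $A$ and $\eta>0$, and an apex $a$ for each pattern, such that

$$\big|\gamma(\iota x-a)-A-\eta\,\Phi(x_J-c)\big|\le\eta/4\quad\text{for }x\in Q .\tag{8}$$

Here $\Phi(y)=\sum_i|y_i|^{\min\{p,2\}}$ for a $p$-norm with $p$ finite, and $\Phi(y)=\|y\|_\infty$ otherwise.

Given (8), choose $\delta$ so that adding $\xi$ to $\iota x$ changes $\gamma$ by at most $\eta/4$. Put $\phi_{J,c}=A+5\eta/2-\gamma(\,\cdot-a)$ and $\rho=3\eta$. Then

$$(2-\Phi)\eta\le\phi_{J,c}(\iota x+\xi)\le(3-\Phi)\eta .$$

Now $\Phi\ge0$ always, $\Phi\le2$ when $\|x_J-c\|_\infty\le1/2$, and $\Phi\ge6$ when $\|x_J-c\|_\infty\ge6$. So (a)–(c) follow.

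For the $p$-norms, extend $c$ by zeros to a vector in $R^d$, and take

$$\iota x=(x,-x,0),\qquad a=(c+Rs,\,-c+Rs,\,0),$$

where $R>L$ and $s\in\{0,1\}^d$ are to be chosen. Write $y=x-c$. For finite $p$, an index with $s_i=0$ contributes $2|y_i|^p$ to $\|\iota x-a\|_p^p$. An index with $s_i=1$ contributes

$$(R-y_i)^p+(R+y_i)^p=2R^p+p(p-1)R^{p-2}\big(y_i^2+o(1)\big).$$

Error terms refer to $R\to\infty$, and are uniform over $Q$ and the patterns.

*Case 1: $2<p<\infty$.* Let $s$ be the indicator of $J$. Since $R^{p-2}\to\infty$,

$$\|\iota x-a\|_p^p=8R^p+p(p-1)R^{p-2}\big(\Phi+o(1)\big).$$

*Case 2: $1\le p<2$.* Let $s$ be the indicator of the complement of $J$. Since $R^{p-2}\to0$,

$$\|\iota x-a\|_p^p=2(d-4)R^p+2\big(\Phi+o(1)\big).$$

In both cases the right side has the form $F+V(\Phi+o(1))$, with $V/F\to0$. Its $p$th root is $A+\eta(\Phi+o(1))$, where $A=F^{1/p}$ and $\eta=VF^{1/p-1}/p$. So (8) holds for large $R$.

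*Case 3: $p=\infty$.* With $s$ the indicator of $J$, we have exactly $\|\iota x-a\|_\infty=R+\Phi$.

*Case 4: the simplex gauge.* The dual coordinates $\zeta_k=n\,u_k\cdot x$ identify $R^n$ with $\{\zeta\in R^{n+1}:\sum_k\zeta_k=0\}$, and the gauge becomes $\max_k\zeta_k$. On the vectors $(v,-v,0)$, with $v\in R^{2d}$, it equals $\|v\|_\infty$. Since $4d\le n$, the construction of Case 3 can be carried out within this subspace. ∎

## References

1. Aurenhammer, F. (1987), Power Diagrams: Properties, Algorithms and Applications, *SIAM J. Computing* **16**, 78–96.
2. Bachoc, F., Cesari, T., and Gerchinovitz, S. (2021), Instance-Dependent Bounds for Zeroth-Order Lipschitz Optimization with Error Certificates, arXiv:2102.01977.
3. Beame, P., Fleming, N., Impagliazzo, R., Kolokolova, A., Pankratov, D., Pitassi, T., and Robere, R. (2018), Stabbing Planes, *Proc. 9th Innovations in Theoretical Computer Science Conference*.
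4. Ben-Sasson, E., Impagliazzo, R., and Wigderson, A. (2004), Near Optimal Separation of Tree-Like and General Resolution, *Combinatorica* **24**, 585–603.
5. Bobkov, S. and Madiman, M. (2011), The Entropy per Coordinate of a Random Vector is Highly Constrained under Convexity Conditions, *IEEE Trans. Information Theory* **57**, 4940–4954.
6. Cover, T. M. and Thomas, J. A. (2006), *Elements of Information Theory*, 2nd ed., Wiley, Hoboken.
7. Dey, S. S., Dubey, Y., and Molinaro, M. (2021), Lower Bounds on the Size of General Branch-and-Bound Trees, arXiv:2103.09807.
8. Filmus, Y., Hirsch, E. A., Riazanov, A., Smal, A., and Vinyals, M. (2024), Proving Unsatisfiability with Hitting Formulas, arXiv:2302.06241.
9. Gläser, M. and Pfetsch, M. E. (2023), Sub-Exponential Lower Bounds for Branch-and-Bound with General Disjunctions via Interpolation, arXiv:2308.04320.
10. Göös, M. and Pitassi, T. (2018), Communication Lower Bounds via Critical Block Sensitivity, *SIAM J. Computing* **47**, 1778–1806.
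11. Horst, R. and Tuy, H. (1990), *Global Optimization (Deterministic Approaches)*, Springer, Berlin.
12. Huynh, T. and Nordström, J. (2012), On the Virtue of Succinct Proofs: Amplifying Communication Complexity Hardness to Time-Space Trade-offs in Proof Complexity, *Proc. 44th ACM Symposium on Theory of Computing*, 233–248.
13. Mladineo, R. H. (1986), An Algorithm for Finding the Global Maximum of a Multimodal, Multivariate Function, *Mathematical Programming* **34**, 188–200.
14. Prékopa, A. (1973), On Logarithmic Concave Measures and Functions, *Acta Scientiarum Mathematicarum (Szeged)* **34**, 335–343.
15. Wood, G. R. (1992), The Bisection Method in Higher Dimensions, *Mathematical Programming* **55**, 319–337.
16. Zhang, B., Wood, G. R., and Baritompa, W. P. (1993), Multidimensional Bisection: The Performance and the Context, *J. Global Optimization* **3**, 337–358.
17. Zhao, R. (2026), The Instance-Dependent Price of Certified Lipschitz Optimization, arXiv:2612.00986.
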